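# SMALL-SAMPLE ESTIMATION IN ARBITRARY NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian estimator of the Frobenius norm of a matrix $B$ makes sense whichever norm is used to measure the products $Bz$. It then estimates $(\mathbb E\|Bz\|^2)^{1/2}$. We ask whether matrices of rank one remain the worst case, and show that with $k\ge2$ samples they do. In every norm and dimension, the probabilities of underestimation and of overestimation by a factor $\tau\ge2$ are at most their rank-one, chi-squared values. The same holds for $\tau\ge1+C/k$, and the order $1/k$ is optimal. With a single sample the statement is false for every $\tau>1$, and we determine the exact worst-case probability of underestimation.

**Key words.** small-sample estimation, norm estimation, condition number estimation, Gaussian measure, S-inequality

## 1. Introduction

Small-sample methods [5, 7] judge the size of a matrix $B\in\mathbb R^{m\times n}$ from its products with a few random vectors. In condition estimation, $B$ represents a Fréchet derivative, and $Bz$ is the first-order error caused by a random perturbation $z$. If this error is measured in the Euclidean norm, its root mean square is $\|B\|_F$. Often another norm is wanted, such as a weighted $\infty$-norm for componentwise errors, or the spectral norm when the output is a matrix.

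The theory is built on matrices of rank one, for which the distribution of the estimator is explicit. Gudmundsson, Kenney, and Laub [5] conjectured that rank one is the worst case for their orthonormalized estimator. This led Gratton and Titley-Peloquin [4] to bounds for the Gaussian estimator $\psi_k(B)$ that do not involve the rank. Both papers concern the Euclidean norm.

We ask whether the rank-one guarantee is also independent of the *norm*. If $\ell(B)$ denotes the root mean square of $\|Bz\|$, is it true in every norm that

$$\operatorname{Prob}\Big\{\frac{\ell(B)}{\tau}\le\psi_k(B)\le\tau\ell(B)\Big\}\ \ge\ \operatorname{Prob}\Big\{\frac{k}{\tau^2}\le\chi^2(k)\le k\tau^2\Big\}\,?\tag{1.1}$$

To our knowledge this question has not been considered. We prove that (1.1) holds whenever $k\ge2$ and $\tau\ge\min\{2,1+C/k\}$, where $C$ is an absolute constant. Neither kind of restriction can be removed. In the $\infty$-norm, (1.1) fails for $k=1$ and every $\tau>1$, and it fails for every $k$ when $\tau$ is close enough to 1.

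## 2. The Gaussian estimator in a general norm

**Definition 2.1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^m$, let $B\ne0$, and let $z,z_1,\dots,z_k$ be independent standard normal vectors in $\mathbb R^n$. Set*

$$\ell(B)=\big(\mathbb E\|Bz\|^2\big)^{1/2},\qquad \psi_k(B)=\Big(\frac1k\sum_{i=1}^k\|Bz_i\|^2\Big)^{1/2},\qquad \rho=\frac{\ell(B)^2}{\max_{\|v\|_2=1}\|Bv\|^2}.$$

In the Euclidean norm these are the Frobenius norm, the estimator of [4], and the stable rank. There $\psi_k^2(B)$ is a weighted sum of independent chi-squared variables. Using this, Roosta-Khorasani, Székely, and Ascher [13], following Székely and Bakirov [16], showed that rank one is the worst case for underestimation if $\tau>1$ and for overestimation if $\tau^2>1+1/k$. See [6] for refinements and [3] for a recent account.

A general norm gives no such representation. Gaussian concentration and the small ball estimates of [10, 11] apply, but they do not give the rank-one probabilities. The closest earlier result is the S-inequality of Latała and Oleszkiewicz [9]. The argument used there to compare moments shows that $k\psi_k^2(B)/\ell(B)^2$ is dominated by $\chi^2(k)$ in the convex order, which controls its tails up to a constant factor [12]. Convex order cannot remove that factor, since it also holds for $k=1$, where (1.1) is false.

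Let $f_j$, $F_j$, and $\bar F_j=1-F_j$ be the density, distribution function, and tail of $\chi^2(j)$. They satisfy

$$xf_j(x)=jf_{j+2}(x),\qquad F_j-F_{j+2}=2f_{j+2}.$$

Let $\Phi$ be the standard normal distribution function. We use three known facts about a nonzero seminorm $N$ with Euclidean Lipschitz constant $\sigma$.

* **(S)** If $\operatorname{Prob}\{N(z)^2\le x\}=F_1(w)$, then $\operatorname{Prob}\{N(z)^2\le sx\}\ge F_1(sw)$ for all $s\ge1$. This is the S-inequality [9].
* **(E)** The function $\zeta(r)=\Phi^{-1}(\operatorname{Prob}\{N(z)\le r\})$ is concave, by Ehrhard's inequality [2]. It satisfies $\zeta'\ge1/\sigma$, by the isoperimetric inequality [1, 15].
* **(P)** $\operatorname{Var}\{N(z)^2\}\le\frac12\mathbb E\|\nabla N^2(z)\|_2^2\le2\sigma^2\,\mathbb EN(z)^2$. This is the Poincaré inequality for even functions, whose Hermite expansions have no term of degree one.

Throughout, $W$ is a $\chi^2(1)$ variable and

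$$X=\frac{\|Bz\|^2}{\ell(B)^2},\qquad S=\frac{k\psi_k^2(B)}{\ell(B)^2},\qquad \epsilon=1-\frac1\rho .$$

Thus $\mathbb EX=1$, and $S$ is a sum of $k$ independent copies of $X$. The distribution function $F$ of $X$ is smooth on $(0,\infty)$, as one sees by rescaling the Gaussian integral that defines it. We write $f=F'$.

Let $v$ be a unit vector maximizing $\|Bv\|$. A supporting functional at $v$ shows that

$$X\ge(1-\epsilon)(v^Tz)^2.\tag{2.1}$$

Hence $\epsilon\ge0$. If $\epsilon=0$, as happens when $B$ has rank one, then $X$ is distributed as $W$ and (1.1) is an equality. In the proofs we therefore assume $\epsilon>0$.

Put $w(x)=F_1^{-1}(F(x))$, so that $w(X)$ is distributed as $W$. By (S), the ratio $w(x)/x$ is nondecreasing. Therefore $X\le\frac{x}{w(x)}\max\{w(X),w(x)\}$, and taking expectations gives

$$w(x)\le x\,\mu(w(x)),\qquad\text{where }\mu(a)=\mathbb E\max\{W,a\}.\tag{2.2}$$

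The function $\mu$ is increasing, while $\mu(a)/a$ decreases strictly from $\infty$ to 1.

The following proposition collects what we need about a single sample.

**Proposition 2.2.** *Let $\Delta=F_1-F$ and $D(x)=\int_0^x\Delta(y)\,dy$.*

*(a) There is an $x_0\in(0,7)$ such that $\Delta\ge0$ on $(0,x_0]$ and $\Delta\le0$ on $[x_0,\infty)$. Moreover, $0\le D\le\epsilon\bar F_3$, and $|\Delta|\le\epsilon f_3$ on $[7,\infty)$.*

*(b) $\int_0^7(4+x)\Delta(x)\,dx<0$ and $\int_0^7D(x)\,dx\ge\epsilon/2$.*

*(c) $\mathbb E\{(1-X)\mathbf 1_{X\le x}\}\le2xf(x)$ for all $x>0$. For $W$ the corresponding relation is an equality.*

*Proof.* The sign of $\Delta(x)$ is that of $1-w(x)/x$, which is nonincreasing. By (P), $\operatorname{Var}X\le2(1-\epsilon)$, so

$$\int_0^\infty\Delta\,dx=0,\qquad \int_0^\infty x\Delta\,dx=\frac{\mathbb EX^2-3}{2}\le-\epsilon.\tag{2.3}$$

Hence $\Delta$ changes sign exactly once, at some $x_0\in(0,\infty)$, and $D\ge0$. By (2.1),

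$$D(x)=\mathbb E(W-x)_+-\mathbb E(X-x)_+\le\epsilon\,\mathbb E\{W\mathbf 1_{W>x}\}=\epsilon\bar F_3(x).$$

For $x\ge3$, the function $s^{-1}f_3(x/s)$ increases on $0<s\le1$. So (2.1) also gives

$$-\Delta(x)\le\bar F_1(x)-\bar F_1\Big(\frac x{1-\epsilon}\Big)=\int_{1-\epsilon}^1f_3\Big(\frac xs\Big)\frac{ds}s\le\epsilon f_3(x).$$

We have $\bar F_3(7)=0.07189\ldots$ and $\bar F_5(7)=0.22064\ldots$. With (2.3) we obtain

$$\int_0^7(4+x)\Delta\,dx\le-\epsilon+\epsilon\big(4\bar F_3(7)+3\bar F_5(7)\big)<-\frac{\epsilon}{20}.$$

In particular $x_0<7$. Next, $\int_0^\infty D\ge\epsilon$ by (2.3), while

$$\int_7^\infty D\,dx\le\epsilon\big(3\bar F_5(7)-7\bar F_3(7)\big)<\frac\epsilon2.$$

This proves (a) and (b).

The variable $X-w(X)$ has mean zero, is nonnegative for $X\le x_0$, and is nonpositive otherwise. Its expectation over $\{X\le x\}$ is therefore nonnegative. Writing $w=w(x)$ and using $w\le xw'(x)$, we find

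$$\mathbb E\{(1-X)\mathbf 1_{X\le x}\}\le\mathbb E\{(1-W)\mathbf 1_{W\le w}\}=2wf_1(w)\le2xw'(x)f_1(w)=2xf(x).\qquad∎$$

Part (c) says that the Stein kernel [14] of $X$ is at most that of $W$.

## 3. Rank-one bounds

### 3.1. Order-of-magnitude estimation

Following Lindeberg's method, we replace the summands of $S$ by copies of $W$, one at a time. Each replacement convolves $\Delta$ with the density of the other $k-1$ summands. This smoothing is the reason a second sample is needed. We begin with the properties of that density.

**Lemma 3.1.** *Let $R$ be a sum of $p\ge1$ independent variables, each distributed as $X$ or as $W$, with density $f_R$ and distribution function $F_R$. Then*

*(a) $2yf_R(y)\ge(p-y)F_R(y)$ for all $y>0$;*

*(b) $e^{y/4}f_R(y)$ is nonincreasing for $y\ge4p-3$.*

*Proof.* Write $R=Y_1+\dots+Y_p$. Conditioning on all summands but $Y_i$ and applying Proposition 2.2(c), we get

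$$\mathbb E\{(1-Y_i)\mathbf 1_{R\le y}\}\le2\,\mathbb E\{Y_i\mid R=y\}\,f_R(y).$$

Summing over $i$ gives $\mathbb E\{(p-R)\mathbf 1_{R\le y}\}\le2yf_R(y)$, which implies (a).

The variable $\sqrt R$ is a seminorm of a standard normal vector, with Lipschitz constant at most 1. Let $\zeta$ be as in (E). Since $\zeta(\sqrt R)$ is standard normal, Jensen's inequality gives, as in [8],

$$\zeta(\sqrt p)\ge\zeta(\mathbb E\sqrt R)\ge\mathbb E\zeta(\sqrt R)=0.$$

Hence $\zeta(r)\zeta'(r)\ge r-\sqrt p$ for $r\ge\sqrt p$. With $r=\sqrt y$ we have $f_R(y)=\Phi'(\zeta(r))\zeta'(r)/(2r)$. Because $\zeta''\le0$, it follows for $y\ge p$ that

$$-(\ln f_R)'(y)\ge\frac12\Big(1-\sqrt{p/y}\Big)+\frac1{2y}.$$

If $y\ge4p-3$, then $\sqrt{p/y}\le\frac12\sqrt{1+3/y}\le\frac12+\frac3{4y}$. The right-hand side is then at least $1/4$. ∎

The next lemma limits the amount by which $F$ can exceed $F_1$.

**Lemma 3.2.** *Let $D_0=D(x_0)$ and $x\ge x_0$. Then $|\Delta(x)|\le D_0$. Furthermore, $|\Delta(x)|\le\frac56D_0$ if $x\le\frac34$, and $|\Delta(x)|\le\frac12D_0$ if $x\le\frac12$.*

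*Proof.* Let $s=w(x)/x\ge1$. The ratio $\bar F_1(sy)/\bar F_1(y)$ is nonincreasing in $y$, because $\ln W$ has a log-concave density. For $y\ge x$ we therefore have

$$|\Delta(y)|\ge\bar F_1(y)-\bar F_1(sy)\ge\frac{\bar F_1(y)}{\bar F_1(x)}\,|\Delta(x)|.$$

Integrating over $y\ge x$ gives $D_0\ge|\Delta(x)|\,\mathbb E\{W-x\mid W>x\}$. The last factor increases with $x$, since $f_1$ is log-convex. It equals 1 at $x=0$ and $1.41\ldots>6/5$ at $x=1/2$. This proves the first claim, and the second for $x\ge1/2$.

Now let $x\le1/2$. Note that $f_3\le f_3(1)<1/4$, so that $\mu(1)=1+2f_3(1)<3/2$ and $\bar F_3(1)>3/4$. By (2.2), $\mu(w(x))/w(x)\ge2$. Hence $w(x)<1$, and (2.2) gives $s<3/2$. On the one hand,

$$|\Delta(x)|=F_1(sx)-F_1(x)\le(s-1)xf_1(x)\le\frac{s-1}4 .$$

On the other hand,

$$D_0=\mathbb E\{(w(X)-X)\mathbf 1_{X>x_0}\}\ge\Big(1-\frac1s\Big)\mathbb E\{W\mathbf 1_{W>w(x)}\}\ge\frac{s-1}{s}\,\bar F_3(1)\ge\frac{s-1}2.\qquad∎$$

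**Theorem 3.3.** *For any norm, any $B\neq0$, any $k\ge2$, and any $\tau\ge2$,*

$$\operatorname{Prob}\{\psi_k(B)\le\ell(B)/\tau\}\le F_k(k/\tau^2),\tag{3.1}$$

$$\operatorname{Prob}\{\psi_k(B)\ge\tau\ell(B)\}\le\bar F_k(k\tau^2).\tag{3.2}$$

*In particular, (1.1) holds. Both bounds are attained when $B$ has rank one.*

*Proof.* Let $R$ be as in Lemma 3.1, with $p=k-1$, and independent of $X$ and $W$. Set

$$I=\operatorname{Prob}\{R+W\le t\}-\operatorname{Prob}\{R+X\le t\}=\int_0^t\Delta(x)f_R(t-x)\,dx.$$

The difference $F_k(t)-\operatorname{Prob}\{S\le t\}$ is a sum of $k$ terms of this form. It suffices to show that $I\ge0$ for $t\le k/4$ and that $I\le0$ for $t\ge4k$.

Let $t\le k/4$. If $x_0\ge t$, the integrand is nonnegative. Otherwise put $\kappa=(p-t)/(2t)$. By Lemma 3.1(a), $f_R(t-x)\ge\kappa F_R(t-x_0)$ for $0\le x\le x_0$. Splitting the integral at $x_0$, we obtain

$$I\ge F_R(t-x_0)\Big(\kappa D_0-\max_{x_0\le x\le t}|\Delta(x)|\Big).$$

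If $k=2$, then $t\le\frac12$ and $\kappa\ge\frac12$. If $k=3$, then $t\le\frac34$ and $\kappa\ge\frac56$. If $k\ge4$, then $\kappa\ge1$. In each case Lemma 3.2 gives $I\ge0$.

Let $t\ge4k$. For $0\le x\le7$ we have $t-x\ge4p-3$. By Lemma 3.1(b), and because $e^{x/4}/(4+x)$ is increasing, the function $\omega(x)=f_R(t-x)/(4+x)$ is nondecreasing on $[0,7]$. Proposition 2.2(a) and (b) now yield

$$I\le\int_0^7\omega(x)(4+x)\Delta(x)\,dx\le\omega(x_0)\int_0^7(4+x)\Delta(x)\,dx\le0.\qquad∎$$

### 3.2. Tolerances close to 1

When $k$ is large, the useful tolerances have $\tau-1$ of order $k^{-1/2}$. The next theorem covers these and much smaller ones. Its proof uses the classical saddle point method and the Berry–Esseen theorem. The difficulty is that $X$ may be arbitrarily close to $W$, so all error terms must be proportional to $\epsilon$.

**Theorem 3.4.** *There is an absolute constant $C$ such that (3.1) and (3.2) hold for any norm, any $B\ne0$, any $k\ge2$, and any $\tau\ge1+C/k$.*

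*Proof.* By Theorem 3.3 we may assume $\tau\le2$. Let $t$ be $k/\tau^2$ or $k\tau^2$, and let $d=|t-k|$. Then $k/4\le t\le4k$, $k\ge C$, and $d\ge3C/4$. We may thus assume that $k$ and $d$ exceed any given absolute constant. Below, $c$ denotes positive absolute constants, and the constants in $O(\cdot)$ are absolute.

Let $M_X$ and $M_W(u)=(1-2u)^{-1/2}$ be the moment generating functions of $X$ and $W$. Define

$$A(u)=\int_0^\infty e^{ux}D(x)\,dx,\qquad \hat\Delta(u)=\int_0^\infty e^{ux}\Delta(x)\,dx.$$

For $\operatorname{Re}u<1/2$, integration by parts gives

$$M_X(u)-M_W(u)=u\hat\Delta(u)=-u^2A(u).\tag{3.3}$$

We work in the strip $-2\le\operatorname{Re}u\le2/5$. There, by Proposition 2.2, $A$, $\hat\Delta$, and their first three derivatives are $O(\epsilon)$, and $A(\theta)\ge c\epsilon$ for real $\theta$. By (3.3), also $\hat\Delta(u)=O(1/|u|)$.

*Case 1: $\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small absolute constant.* We first show that $f$ is close to $f_1$. Proposition 2.2(c) gives

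$$2x(f_1-f)\le(1-x)\Delta+D.$$

We have $\int|\Delta|=2D_0\le2\epsilon$ and $\int D\le3\epsilon$. Splitting the integral at $\delta=\epsilon^{2/3}$, we get

$$\frac12\int|f-f_1|=\int(f_1-f)_+\le F_1(\delta)+\frac{4\epsilon}{\delta}\le5\epsilon^{1/3}.$$

By (3.3), $M_X(9/20)\le M_W(9/20)$. Hölder's inequality with exponents $9$ and $9/8$ then gives

$$\eta:=\int_0^\infty e^{2x/5}|f-f_1|\,dx=O(\epsilon^{1/27}).\tag{3.4}$$

Let $p=k-1$. For $0\le s\le1$ put $h=s(f-f_1)$, so that $f_1+h$ is a probability density with mean 1. Differentiating its $k$-fold convolution with respect to $s$ shows that

$$F_k(t)-\operatorname{Prob}\{S\le t\}=k\int_0^1I_s\,ds,\qquad I_s=\big(\Delta*(f_1+h)^{*p}\big)(t).$$

We claim that each $I_s$ has the sign of $k-t$.

Let $H=s(M_X-M_W)$ and $M=M_W+H$. We have $|H|\le\eta$ in the strip. For $|\operatorname{Im}u|\le1$, the function $H$ and its first three derivatives are $O(\epsilon)$. On $[-2,2/5]$, the derivative $(\ln M_W)'$ increases from $1/5$ to $5$, whereas $t/p\in[1/4,9/2]$. So, for small $\epsilon_0$, there is a $\theta\in(-2,2/5)$ with

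$$p(\ln M)'(\theta)=t.$$

On this interval $(\ln M)''$ lies between two positive absolute constants, and $(\ln M)'(0)=1$. Hence $\theta$ has the sign of $t-k$, and $|\theta|\ge cd/p$.

With $u=\theta+i\xi$, Fourier inversion gives

$$I_s=(\Delta*h^{*p})(t)+\frac1{2\pi}\int_{-\infty}^\infty\hat\Delta(u)\big(M(u)^p-H(u)^p\big)e^{-ut}\,d\xi .\tag{3.5}$$

The estimates below show that this integral converges absolutely. We measure each contribution relative to $Q=M(\theta)^pe^{-\theta t}$.

Let $\nu=(\ln M)''(\theta)$. By Taylor's theorem there is an absolute $\xi_0\in(0,1]$ such that

$$\frac{M(u)^pe^{-ut}}Q=e^{-p\nu\xi^2/2}+O\big(p|\xi|^3e^{-p\nu\xi^2/4}\big),\qquad|\xi|\le\xi_0.\tag{3.6}$$

For $|\xi|\ge\xi_0$ we use

$$|M_W(u)|=M_W(\theta)\Big(1+\frac{4\xi^2}{(1-2\theta)^2}\Big)^{-1/4}.$$

After decreasing $\epsilon_0$, the quantity $b=(|M_W(u)|+\eta)/M(\theta)$ is at most an absolute constant $q<1$ in this range. By (3.4), $b^{27}=O(|\xi|^{-1}+\epsilon)$. We also have

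$$|M^p-H^p|\le p|M_W|(|M_W|+\eta)^{p-1},\qquad \hat\Delta=O(\min\{\epsilon,|\xi|^{-1}\}).$$

The integrand in (3.5), divided by $Q$, is therefore $O(\epsilon pq^p|\xi|^{-3/2})$. This range contributes $O(\epsilon pq^p)$.

For small $\epsilon_0$ we have $M(\theta)\ge1/3$ and $\eta\le1/6$. Also $e^{\theta x}\Delta(x)=O(1)$. Hence the first term of (3.5), and the term $H^p$ on $|\xi|\le\xi_0$, contribute $O((3\eta)^p)$. By (3.4) this is $O(\epsilon2^{-p})$.

In the remaining integral we use (3.6) and

$$\hat\Delta(u)=-\theta A(\theta)+i\xi\hat\Delta'(\theta)+O(\epsilon\xi^2).$$

The linear term integrates to zero against $e^{-p\nu\xi^2/2}$. Altogether,

$$\frac{2\pi I_s}{Q}=-\theta A(\theta)\bigg(\sqrt{\frac{2\pi}{p\nu}}+O(p^{-1})\bigg)+O(\epsilon p^{-3/2}).$$

The first term has the sign of $k-t$ and modulus at least $c\,\epsilon\,d\,p^{-3/2}$. For large $d$ it dominates, which proves the claim.

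*Case 2: $\epsilon>\epsilon_0$.* Let $P_X$ and $P_W$ be the two sides of the inequality to be proved, that is, the tails of $S$ and of $\chi^2(k)$ beyond $t$. Now take $\theta=(1-k/t)/2\in[-3/2,3/8]$ and $Q=M_W(\theta)^ke^{-\theta t}$. Then $d/(8k)\le|\theta|\le2d/k$. By (3.3), $M_X(\theta)\le(1-c\theta^2)M_W(\theta)$, so Markov's inequality gives

$$P_X\le Qe^{-cd^2/k}.$$

On the other hand, $f_k(y)=Qe^{-\theta(y-t)}g(y)$, where $g$ is the density of $(t/k)\chi^2(k)$. By Stirling's formula, $g(y)\ge c/\sqrt k$ for $|y-t|\le\sqrt k$. If $d\ge\sqrt k$, integration over the part of the tail within $k/d$ of $t$ gives $P_W\ge cQ\sqrt k/d$. Hence there is an absolute $L$ such that $P_X\le P_W$ whenever $d\ge L\sqrt k$.

Finally, let $d<L\sqrt k$, and put $V=\operatorname{Var}X\le2(1-\epsilon_0)$. Proposition 2.2(c) implies $2xf(x)\ge(x-1)(1-F(x))$. For $x\ge2$, this and Chebyshev's inequality give

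$$1-F(x)\le(1-F(2))e^{-(x-2)/4}\le Ve^{-(x-2)/4}.$$

Consequently $\mathbb E|X-1|^3=O(V)$. Put $\beta=d/\sqrt{kV}$ and $\beta'=d/\sqrt{2k}$, so that $\beta'\le\beta\sqrt{1-\epsilon_0}$ and $\beta'<L$. The Berry–Esseen theorem yields

$$P_X=\Phi(-\beta)+O(\beta/d),\qquad P_W=\Phi(-\beta')+O(\beta'/d).$$

For large $d$ we thus have $P_W\ge\Phi(-L)/2$. If $\beta^2\ge2/\Phi(-L)$, Chebyshev's inequality gives $P_X\le\beta^{-2}\le P_W$. Otherwise $\beta$ is bounded, so $\Phi(-\beta')-\Phi(-\beta)\ge c\beta$. This exceeds the sum of the two error terms when $d$ is large. ∎

## 4. Examples

Table 4.1 lists the right-hand side of (1.1). By Theorem 3.3, each entry is, up to rounding, the exact minimum of the success probability over all matrices and all norms.

**Table 4.1.** *Worst-case probability of estimating $\ell(B)$ to within a factor $\tau$.*

| $\tau$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|
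| 2 | 0.7605 | 0.8540 | 0.9068 | 0.9387 |
| 3 | 0.8947 | 0.9536 | 0.9787 | 0.9899 |
| 5 | 0.9608 | 0.9893 | 0.9970 | 0.9991 |
| 10 | 0.9900 | 0.9986 | 0.9998 | 0.99997 |

One family of matrices shows that restrictions on $k$ and $\tau$ are needed. Fix $a>0$, use the $\infty$-norm, and let

$$B=\operatorname{diag}(1,b_n,\dots,b_n)\in\mathbb R^{n\times n},\qquad b_n^2=\frac{a}{2\ln n}.\tag{4.1}$$

The maximum of $n-1$ independent copies of $W$, divided by $2\ln n$, tends to 1 in mean. As $n\to\infty$, therefore, $S$ converges in distribution to

$$S_a=\frac1{\mu(a)}\sum_{i=1}^k\max\{W_i,a\},$$

where the $W_i$ are independent copies of $W$. The only atom of $S_a$ is at $ka/\mu(a)<k$. Any strict inequality for $S_a$ whose thresholds avoid this point thus holds for (4.1) when $n$ is large.

**Proposition 4.1.** *Let $k=1$ and $\tau>1$, and let $a_\tau$ solve $\mu(a)=\tau^2a$. Then, over all dimensions, norms, and matrices,*

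$$\sup\operatorname{Prob}\{\psi_1(B)\le\ell(B)/\tau\}=F_1(a_\tau)>F_1(\tau^{-2}).$$

*Furthermore, (1.1) fails for some matrix of the form (4.1).*

*Proof.* By (2.2), $w(\tau^{-2})\le a_\tau$, so $F(\tau^{-2})\le F_1(a_\tau)$. If $a<a_\tau$, the atom of $S_a$ lies below $\tau^{-2}$ and has mass $F_1(a)$. Letting $a\uparrow a_\tau$ identifies the supremum. The strict inequality holds because $\mu(a_\tau)>1$.

For small $a$,

$$\operatorname{Prob}\{\tau^{-2}\le S_a\le\tau^2\}=F_1(\mu\tau^2)-F_1(\mu\tau^{-2}),\qquad\mu=\mu(a).$$

As $a\downarrow0$ we have $\mu\downarrow1$. The derivative of the right-hand side at $\mu=1$ is $f_3(\tau^2)-f_3(\tau^{-2})$. This is negative because $\sinh(2\ln\tau)>2\ln\tau$. ∎

For example, at $\tau=2$ the supremum is about $0.395$, compared with $0.383$ for rank one.

**Proposition 4.2.** *Let $k\ge2$.*

*(a) If $1<\tau^2\le1+1/(3k)$, then (3.1) fails for some matrix of the form (4.1).*

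*(b) For every $\tau>1$ close enough to 1, (1.1) fails for some matrix of the form (4.1).*

*Proof.* Let $t=k/\tau^2\ge k-1/3$ and let $a\downarrow0$. The quantity $\alpha=\mu(a)-1=\mathbb E(a-W)_+$ is of exact order $a^{3/2}$. With $t'=(1+\alpha)t$,

$$\operatorname{Prob}\{S_a\le t\}=F_k(t')-\operatorname{Prob}\Big\{\sum W_i\le t'<\sum\max\{W_i,a\}\Big\}.$$

Outcomes with exactly one $W_i<a$ contribute at most $k\alpha(f_{k-1}(t)+o(1))$ to the last probability. Outcomes with two or more contribute $O(a^2)$, since the sum of the other $k-2$ variables must then lie within $O(a)$ of $t$. Also $F_k(t')=F_k(t)+k\alpha f_{k+2}(t)+o(\alpha)$. Hence

$$\operatorname{Prob}\{S_a\le t\}-F_k(t)\ge k\alpha\big(f_{k+2}(t)-f_{k-1}(t)+o(1)\big).$$

If $Y$ is a $\chi^2(k-1)$ variable, then $f_{k+2}(t)/f_{k-1}(t)=t^{3/2}/\mathbb EY^{3/2}$. This ratio exceeds 1, because

$$(\mathbb EY^{3/2})^2\le\mathbb EY\,\mathbb EY^2=(k-1)^2(k+1)<(k-\tfrac13)^3.$$

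This proves (a).

Apart from its atom, $S_a$ has a density bounded by $k\mu(a)f_1(a)$. Fix $a$ so large that this bound is less than $f_k(k)$. For $\tau$ close to 1, the interval $[k/\tau^2,k\tau^2]$ misses the atom, and on it the density of $S_a$ is smaller than $f_k$. This proves (b). ∎

## 5. Conclusion

With at least two Gaussian samples and a tolerance of at least 2, the chi-squared probabilities of the rank-one case are the exact worst-case guarantees in every norm (Theorem 3.3). They can be used without knowing the rank of $B$, its dimensions, or the geometry of the norm. With one sample this is no longer true, and Proposition 4.1 gives the sharp replacement for underestimation.

As $k$ grows, the threshold beyond which both (3.1) and (3.2) hold is $\tau=1+\Theta(1/k)$, by Theorem 3.4 and Proposition 4.2. We have not computed the constant $C$, and the exact threshold for each $k$ remains open.
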